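\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fro}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{When Does Supervision Remove the Spurious Minima\\ of Multi-Trial Source Separation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local minima of the population Infomax objective when trial labels supervise some of the outputs. The sources may have any symmetric laws with bounded fourth moments, and the contrast is smooth and strictly convex. The prediction score of each label is assumed to be smooth, to grow linearly with the power share of its own source, and to fall with the power of every other source. Above a supervision weight that depends on neither the number of channels nor the mixing matrix, every local minimum either recovers the labeled sources exactly or has nearly linearly dependent outputs. Minima of the second kind exist: least squares supervision can create $2^{C-1}$ of them on $C$ channels. Passing the scores through a sufficiently steep exponential removes all of them, again at a dimension-free weight. A second-order method then recovers the labeled sources in polynomially many steps. For scores that depend only on the share of their own source, we identify convexity as the dividing line, apart from the case of vanishing curvature.
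\end{abstract}

\section{Introduction}\label{sec:intro}

In independent component analysis (ICA), a recording $z\in\R^{C\times T}$ on $C\ge2$ channels is modeled as $z=As$, where $A$ is invertible and the rows $s_1,\dots,s_C$ of $s$ are independent. Experiments in neuroscience produce one such recording per trial, and each trial carries labels $y_1,\dots,y_M$, with $M\le C$, that describe a stimulus or a behavior. \citet{mehta} proposed to use these labels while unmixing, by asking the $m$-th output to predict the $m$-th label. In the limit of many trials, their problem is
\begin{align}
\min_{W,\theta}\ -\log|\det W|+\E\Big[\frac1T\sum_{c=1}^C\sum_{t=1}^T g([Wz]_{c,t})+\lambda\sum_{m=1}^M\ell_m(W_{m\cdot}^\top z,\,y_m,\,\theta_m)\Big].\label{eq:joint}
\end{align}
For $\lambda=0$ this is Infomax \citep{bell}. They proved a stationarity guarantee for their algorithm, and observed in simulations that supervision makes the optimization fail less often. This leaves open whether supervision removes the bad local minima, and how much of it is needed.

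One might expect a large $\lambda$ to settle the matter, at least when each supervised loss has no bad minima of its own. However, the log-determinant is infinite on the singular matrices, so no weight makes it negligible. It can hold an iterate on the wrong side of the singular set while the supervised terms pull the iterate against it. We show that this happens, that it is the only remaining failure, and that a change of the supervised loss prevents it.

\paragraph{Contributions}
We work with the population objective. We assume symmetric sources with bounded fourth moments, a smooth strictly convex $g$, and prediction scores that are smooth and quantitatively monotone in the source powers (Assumptions~\ref{asm:sources} and~\ref{asm:score}). The sources may be sub-Gaussian, Gaussian, multimodal or dependent over time.
\begin{itemize}
\item For $\lambda$ above a dimension-free constant, a local minimizer that fails to recover the labeled sources has an output correlation matrix with an eigenvalue $O(1/\lambda)$. Up to $O(\lambda^{-1/2})$, its errors are controlled by a single direction (Theorem~\ref{thm:plain}).
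\item If the scores are passed through a sufficiently steep exponential, then for $\lambda$ above a dimension-free constant \emph{every} second-order stationary point recovers the labeled sources exactly (Theorem~\ref{thm:main}). Under a third-derivative bound, this gives a polynomial iteration bound that does not involve $A$ (Corollary~\ref{cor:algo}).
\item Suppose that each score depends only on the power share of its own source. If the scores are strongly convex in that share, no reweighting is needed once $\lambda\gtrsim(1+C-M)^2$. Negative curvature at a single point can instead produce fully mixed local minima for all large $\lambda$ (Theorem~\ref{thm:traps}).
\item Least squares on power spectrograms has a score that is too flat near zero to meet our assumption. For Laplace sources and $g=\log\cosh$, it leaves at least $C!/3$ mislabeled local minima at every $\lambda$ (Proposition~\ref{prop:flat}). Scoring the same predictor by its correlation restores the assumption, provided the features are well conditioned and informative (Lemma~\ref{lem:ls}).
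\end{itemize}
We state the guarantees in Section~\ref{sec:methods}, show their limits in Section~\ref{sec:sharp}, and conclude in Section~\ref{sec:conclusion}. The proofs are in the appendices.

\paragraph{Related Work}
The closest result is that of \citet{mehta}, whose method extends the majorization-minimization scheme of \citet{ablin}. It does not say which stationary point is reached. For Infomax without labels, the local stability of separating solutions is classical \citep{amari}; see \citet{forre} for a recent account. Stability can fail when the contrast does not match the sources \citep{lee}. \citet{cheung} give a global analysis for two channels and a cubic nonlinearity, and \citet{wei} documents spurious solutions of FastICA. Global guarantees in every dimension are available for cumulant methods that extract one source at a time \citep{arora,auddy}. Auxiliary variables have also been used to obtain identifiability \citep{hyvarinen}, which concerns global optima only.

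Our proofs draw on several earlier ideas. \citet{jin} uses an explicit rank-two direction to show that the entrywise $\ell_4$ norm has no spurious local maxima on the orthogonal group. Our test direction also has rank two, but it lives among all invertible matrices and is tuned to cancel the curvature of the log-determinant. The passage from negative curvature to an iteration bound follows \citet{ge}, in the relative coordinates of \citet{cardoso}. Learned loss weights appear in \citet{kendall}. The role of the order to which a score vanishes parallels the information exponent of \citet{benarous}.

\section{Methods}\label{sec:methods}

\paragraph{Profiled Objective}
Let $V=WA$, with rows $v_1,\dots,v_C$. A row $v$ produces the output $s_v=\sum_kv_ks_k\in\R^T$. (For a generic vector $v$, the symbol $v_k$ is its $k$-th coordinate.) Label $m$ belongs to source $m$, in the sense that $(s_m,y_m)$ is independent of the other sources.

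\begin{assumption}[Sources and Contrast]\label{asm:sources}
The sources are independent, $s_k$ and $-s_k$ have the same law, $\frac1T\sum_t\E s_{k,t}^2=1$, and $\frac1T\sum_t\E s_{k,t}^4\le L$. The function $g$ is even and four times continuously differentiable, $g''>0$, and $g'',g''',g''''$ are bounded.
\end{assumption}

The standard choice $g=\log\cosh$ qualifies. We minimize~\eqref{eq:joint} over the scale of each row and over the predictors. The first minimization gives
\[
\phi_0(v):=\min_{a>0}\Big\{\frac1T\sum_t\E\,g(a\,s_{v,t})-\log a\Big\}.
\]
The second gives a constant minus a \emph{score} $Q_m(v)$, the reduction in risk that the output $s_v$ achieves. The score is scale invariant when the predictor can absorb a rescaling of its input. We allow a convex reweighting $\chi_\beta(Q)=(e^{\beta Q}-1)/\beta$, where $\beta\ge0$ and $\chi_0(Q)=Q$. The object of study is
\begin{align}
\F(V):=-\log|\det V|+\sum_{c=1}^C\phi_c(v_c),\qquad
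\phi_c:=\begin{cases}\phi_0-\lambda\,\chi_\beta(Q_c),&c\le M,\\ \phi_0,&c>M.\end{cases}\label{eq:F}
\end{align}
Rescaling a row does not change $\F$, so we always take unit rows. Then $VV^\top$ is the time-averaged correlation matrix of the outputs, and $V_{ck}^2$ is the share of the power of output $c$ that comes from source $k$. We say that $V$ \emph{recovers the labeled sources} if
\[
\err(V):=\max_{m\le M}\sum_{k\ne m}(V_{mk}^2+V_{km}^2)=0.
\]
In that case output $m$ equals $\pm s_m$, and $s_m$ appears in no other output. A point is \emph{second-order stationary} if $\nabla\F=0$ and $\nabla^2\F\succeq0$, as holds at every local minimizer.

\paragraph{Prediction Scores}
The prediction model enters only through the following condition. We write $u=v\circ v$ for the vector of squared coordinates.

\begin{assumption}[Monotone Score]\label{asm:score}
For each $m\le M$ we have $Q_m(v)=u_m\,q_m(u)$, where $q_m$ is twice continuously differentiable on $[0,\infty)^C\setminus\{0\}$ and homogeneous of degree $-1$. On the probability simplex, $q_m$ and its first and second partial derivatives are at most $L$ in absolute value, and
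\[
q_m\ge1/L,\qquad \partial_kq_m\le-1/L\quad\text{for all }k\ne m.
\]
\end{assumption}

Thus a small share of the right source gives a proportional score, and adding any other source lowers the score. Throughout, $K$ denotes a positive constant that depends only on $L$ and $g$ and may change between occurrences. In particular, it does not depend on $C$, $M$, $T$, $A$, $\lambda$ or $\beta$.

The assumption covers two standard models. Regress a label $y_m$ of unit variance, with an intercept, on features $\varphi(s_v)\in\R^d$. Let $R_m^2(v)$ be the fraction of variance explained, and let $b=\Cov(\varphi(s_m),y_m)$.

\begin{lemma}\label{lem:ls}
Suppose that Assumption~\ref{asm:sources} holds and that $\norm b\ge1/L_0$. In each case below, $Q_m$ satisfies Assumption~\ref{asm:score} and has bounded third derivatives on the unit sphere, with constants depending only on $L_0$.
\begin{enumerate}
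\item[(i)] The map $\varphi$ is linear, the matrices $\Cov(\varphi(s_k))$ have their eigenvalues in $[1/L_0,L_0]$, and $Q_m=R_m^2$.
\item[(ii)] We have $\varphi(x)=B(x,x)$ for a symmetric bilinear map $B$, the matrices $\Cov(B(s_k,s_l))$ have their eigenvalues in $[1/L_0,L_0]$, and $Q_m=R_m$.
\end{enumerate}
\end{lemma}

Case (ii) includes power spectrograms. Its score is the multiple correlation $R_m$, which is computed across trials and is not itself an average of per-trial losses. In case (i), the reweighted objective is still an instance of~\eqref{eq:joint}. It arises from learning one more scalar $\nu>0$ per label, with loss
\[
\ell_m=\nu\big[(y_m-\theta_0-\theta^\top\varphi(s_v))^2-1\big]+\beta^{-1}(\nu\log\nu-\nu+1).
\]
The minimum of its expectation is $-\chi_\beta(R_m^2)$. For this loss, and for plain least squares, the local minimizers of~\eqref{eq:joint} correspond exactly to those of $\F$. Indeed, the coefficients, the weights and the row scales are eliminated in turn by strictly convex minimizations whose solutions are continuous in $V$.

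\paragraph{Landscape Analysis}
The first result needs no reweighting.

\begin{theorem}\label{thm:plain}
Suppose that Assumptions~\ref{asm:sources} and~\ref{asm:score} hold, $\beta\ge0$ and $\lambda\ge K$. Let $V$ be a second-order stationary point of $\F$ with unit rows.
\begin{enumerate}
\item[(i)] Either $V$ recovers the labeled sources, or $VV^\top$ has an eigenvalue at most $K/\lambda$.
\item[(ii)] There is a unit vector $\eta\in\R^C$ such that $1-V_{mm}^2\le K(\eta_m^2+\lambda^{-1/2})$ for all $m\le M$.
\end{enumerate}
\end{theorem}

Part (i) is a certificate of success that can be checked without knowing $A$. By part (ii), if $\lambda\ge(2K/\delta)^2$, then at most $2K/\delta$ labeled outputs draw more than a fraction $\delta$ of their power from other sources, however many channels there are.

The main theorem excludes the second alternative in (i). Call a score \emph{isotropic} if $Q_m(v)=f_m(v_m^2/\norm v^2)$, where $f_m$ is three times continuously differentiable on $[0,1]$ and $f_m(0)=0$. For such a score, $\partial_kq_m=-f_m'(u_m)$ on the simplex for $k\ne m$. Hence Assumption~\ref{asm:score} holds for some $L$ exactly when $f_m'>0$ on $[0,1]$. Let $\bar\lambda=\lambda e^{\beta L}$, and let $\Theta$ denote a quantity of the form $K(C\bar\lambda)^K$.

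\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:sources} and~\ref{asm:score} hold, together with one of the following conditions:
\begin{enumerate}
\item[(a)] $\beta\ge K$ and $\lambda\ge K$;
\item[(b)] $\beta=0$, the scores are isotropic with $f_m''\ge1/L$, and $\lambda\ge K(1+C-M)^2$.
\end{enumerate}
Then every second-order stationary point of $\F$ recovers the labeled sources. More generally, for $\varepsilon\in[0,1]$ and every invertible $V$ with unit rows,
\begin{align}
\norm{\nabla\F(V)}_\Fro\le\varepsilon\ \text{ and }\ \nabla^2\F(V)\succeq-\varepsilon I
\quad\Longrightarrow\quad\err(V)^2\le\Theta\varepsilon.\label{eq:robust}
\end{align}
\end{theorem}

When $M=C$, the only local minimizer is therefore $W=A^{-1}$, up to the signs and scales of its rows. When $M<C$, the labeled sources split off exactly, and the other rows face an ordinary Infomax problem on the remaining $C-M$ sources.

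The proof considers the worst labeled output and perturbs its row, its column and their outer product together. At a stationary point, the three parts can be balanced so that the curvature of the log-determinant cancels the leading curvature of all the row losses (Lemma~\ref{lem:pivot}). The remainder is negative if the reweighted score is convex enough. Stationarity bounds the sum over the other rows by a quantity belonging to the chosen row, and this is why $C$ drops out.

\paragraph{Convergence Analysis}
Implication~\eqref{eq:robust} allows any method that finds approximate second-order stationary points to be used. Algorithm~\ref{algo} is a simple one.

\begin{algorithm}[t]
\caption{Relative Descent with Curvature Steps}\label{algo}
\begin{algorithmic}[1]
\State {\bfseries Input:} Tolerance $\delta$, step length $\tau$, and any whitening matrix $W$.
\Loop
\State Estimate the gradient $\hat G$ and the Hessian $\hat H$ of $E\mapsto\F((I+E)WA)$ at $E=0$.
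\If{$\norm{\hat G}_\Fro>\delta$} $E\gets-\hat G/\norm{\hat G}_\Fro$.
\ElsIf{$\hat H$ has an eigenvalue below $-\delta$} $E\gets$ a corresponding unit eigenvector with $\langle\hat G,E\rangle\le0$.
\Else\ \Return $W$.
\EndIf
\State Set $W\gets(I+\tau E)W$ and rescale every output to unit power.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:algo}
Assume the conditions of Theorem~\ref{thm:main}, and that the scores have continuous third derivatives bounded by $L$ on the unit sphere. For every $\varepsilon\in(0,1)$ and suitable $\delta$ and $\tau$, Algorithm~\ref{algo} returns $W$ with $\err(WA)\le\varepsilon$ after a number of iterations that is polynomial in $C$, $\bar\lambda$ and $1/\varepsilon$. It only needs the values of the row losses $\phi_c$ to inverse-polynomial accuracy.
\end{corollary}

The row losses are functionals of the outputs and the labels, and $\log|\det A|$ is an additive constant. The algorithm therefore does not need to know $A$.

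\section{Sharpness and Examples}\label{sec:sharp}

\paragraph{Effect of the Barrier}
The nearly singular minima that Theorem~\ref{thm:plain} permits do occur. For a unit vector $\eta$ with no zero coordinate, let $V_\eta$ be the projection $I-\eta\eta^\top$ with its rows normalized. All of its entries are non-zero.

\begin{theorem}\label{thm:traps}
Suppose that Assumption~\ref{asm:sources} holds, $M=C$, $\beta=0$, and the scores are isotropic with $f_m'>0$. Suppose that $p\mapsto\sum_mf_m(1-p_m)$ has a strict local maximum at an interior point $p^\star$ of the simplex. Then for every $\delta>0$, all sufficiently large $\lambda$, and every $\eta$ with $\eta\circ\eta=p^\star$, the function $\F$ has a local minimizer within distance $\delta$ of $V_\eta$. In particular, for large $\lambda$ it has at least $2^{C-1}$ local minimizers, distinct up to row scalings, in which every output contains every source.
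\end{theorem}

The squared diagonal entries of $V_\eta$ are $1-\eta_m^2$, which matches Theorem~\ref{thm:plain}(ii).

The theorem also shows that convexity cannot be dropped from Theorem~\ref{thm:main}(b), even for one label at one point. Suppose that $f_1''(x_0)<0$ for some $x_0\in(0,1)$. Take $C=2$ and $f_2(x)=a_1x+a_2x^2$, where $a_2>0$ is small and $a_1>0$ is chosen so that $f_2'(1-x_0)=f_1'(x_0)$. The score $f_2$ is increasing and strongly convex, yet $f_1(x)+f_2(1-x)$ has a strict local maximum at $x_0$.

\paragraph{Effect of the Prediction Model}
Both regimes arise from linear least squares. Let $T=C=M$, and let all samples $s_{k,t}$ be independent Laplace variables. Give $s_{k,k}$ variance $\sigma^2$ and all other samples variance $\epsilon\sigma^2$, where $\sigma$ normalizes the power. Let $y_m=s_{m,m}/\sigma$, and regress on the whole waveform. The score is isotropic, with
\[
R_m^2=f(x)=\frac{x}{x+\epsilon(1-x)}.
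\]
If $\epsilon>1$, then $f$ is strongly convex, and there are no spurious minima above a weight that is independent of $C$. If $\epsilon<1$, then $f$ is strictly concave, and Theorem~\ref{thm:traps} applies with $p^\star=(1/C,\dots,1/C)$. The traps thus appear in the seemingly easier case, where each source dominates the recording at the time that matters for its label. Theorem~\ref{thm:main}(a) removes them.

Two more examples fall under Theorem~\ref{thm:main}(b). Let all samples $s_{k,t}$ be independent with unit variance. Linear regression with a Gaussian log-loss and a fitted noise variance has $f(x)=-\frac12\log(1-a_1x)$, where $a_1=\sum_t\Cov(s_{m,t},y_m)^2$. It is covered when $0<a_1<1$. Least squares on the output samples and their products at distinct times has $f(x)=a_1x+a_2x^2$, where $a_2=\sum_{t<t'}\Cov(s_{m,t}s_{m,t'},y_m)^2$. It is covered when $a_1,a_2>0$. Both formulas follow from the orthonormality of the features.

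\paragraph{Application to Spectrogram Labels}
The last result shows that the weight cannot be arbitrarily small, and that linear growth of the score at zero is needed.

\begin{proposition}\label{prop:flat}
Let the samples $s_{k,t}$ be i.i.d.\ Laplace with unit variance, let $g=\log\cosh$, and let $\beta\ge0$. Let $\Pi$ be a permutation matrix with $\Pi_{mm}=0$ for all $m\le M$. Then $\Pi$ is a strict local minimizer of $\F$, up to row scalings, in each of the following cases:
\begin{enumerate}
\item[(i)] Assumption~\ref{asm:score} holds and $\lambda<c_0/L$, where $c_0>0$ is an absolute constant;
\item[(ii)] $0\le Q_m(v)\le Lv_m^4$ on the unit sphere, and $\lambda\ge0$ is arbitrary.
\end{enumerate}
\end{proposition}

At least $C!/3$ permutations qualify, and at each of them every label is independent of the output meant to predict it. Case (ii) applies to least squares on the quadratic features of Lemma~\ref{lem:ls}(ii), because then $R_m^2=u_m^2q_m(u)^2$. This is consistent with the neural data experiment of \citet{mehta}, where decoding accuracy varied across seeds while the unmixing loss did not. Replacing $R_m^2$ by $\chi_\beta(R_m)$, with $\beta$ and $\lambda$ as in Theorem~\ref{thm:main}(a), removes these minima.

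\section{Conclusion}\label{sec:conclusion}
For symmetric sources and monotone scores, a dimension-free amount of supervision leaves one way to miss the labeled sources, namely a nearly singular unmixing matrix. A convex reweighting of the scores removes that failure too. Our results concern the population objective and a second-order method. We have not derived sample-size rates or analyzed the stochastic algorithm of \citet{mehta}. Skewed sources remain open, as does the unweighted objective for convex isotropic scores whose second derivative vanishes somewhere.

\appendix

\section{Regularity of the Objective}

\begin{lemma}\label{lem:contrast}
Under Assumption~\ref{asm:sources}, we have $\phi_0(v)=\Phi(v\circ v)$ for a twice continuously differentiable $\Phi$. On the simplex, $1/K\le\partial_k\Phi\le K$ and $|\partial_{kl}\Phi|\le K$. The optimal scale is unique and continuous in $v$, and the third derivative of $\phi_0$ is bounded by $K$ on the unit sphere.
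\end{lemma}
\begin{proof}
In this proof, $\E$ also averages over a uniform time index, which we suppress. Let $X=\sum_k\sqrt{u_k}s_k$ and $\Gamma(u)=\E g(X)$. Given the time index, $s_k$ is centered and independent of $X_{-k}=X-\sqrt{u_k}s_k$. This gives the zero-bias identity \citep{goldstein}
\[
\partial_k\Gamma(u)=\frac{\E[s_k(g'(X)-g'(X_{-k}))]}{2\sqrt{u_k}}=\frac12\int_0^1\E[s_k^2\,g''(Y_\tau)]\,d\tau,\qquad Y_\tau=X_{-k}+\tau\sqrt{u_k}s_k.
\]
The right side extends continuously to $u_k=0$. Symmetry makes the third moments vanish at each time, so the step can be repeated. It yields $|\partial_{kl}\Gamma|\le\frac14\norm{g''''}_\infty\E[s_k^2s_l^2]\le K$.

Clearly $\partial_k\Gamma\le K$. For a lower bound, Cauchy--Schwarz gives $\E[s_k^2|Y_\tau|]\le(L\norm u_1)^{1/2}$. Under the probability measure with density $s_k^2$, the event $|Y_\tau|\le2(L\norm u_1)^{1/2}$ therefore has probability at least $1/2$. Since $g''>0$, we get $\partial_k\Gamma\ge1/K$ whenever $\norm u_1\le K$.

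Let $u$ lie in the simplex. The function $a\mapsto\E g(aX)-\log a$ is strictly convex, and its minimizer solves $\E[aXg'(aX)]=1$. Hence $a^2\ge1/\norm{g''}_\infty$. Since $\E X^4\le3L$, the Paley--Zygmund inequality gives $\mathbb P(|X|\ge1/2)\ge1/K$. As $xg'(x)$ increases to infinity with $|x|$, it follows that $a\le K$.

Now $\Phi(u)=\min_\sigma H(u,\sigma)$ with $H=\Gamma(e^{2\sigma}u)-\sigma$ and $a=e^\sigma$. At the minimizer, $H_{\sigma\sigma}=\E[aXg'(aX)+a^2X^2g''(aX)]\ge1$. The implicit function theorem gives continuity of $a$, together with
\[
\partial_k\Phi=a^2\partial_k\Gamma(a^2u),\qquad\partial_{kl}\Phi=H_{kl}-H_{k\sigma}H_{l\sigma}/H_{\sigma\sigma}.
\]
The bounds on $\Phi$ follow. Finally, $\E|s_\xi|^3\le K\norm\xi^3$, so the first three derivatives of $v\mapsto\E g(s_v)$ are bounded by $K$ for $\norm v\le K$. The same implicit differentiation in the variable $v$ bounds the third derivative of $\phi_0$.
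\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
In both cases $\norm b^2\le L_0$, because $R_m^2(e_m)\le1$.

In case (i), $\Cov(\varphi(s_v),y_m)=v_mb$, and the features have covariance $\Sigma(u)=\sum_ku_k\Cov(\varphi(s_k))$. Thus $q_m=b^\top\Sigma^{-1}b$.

In case (ii),
\[
\varphi(s_v)=\sum_ku_kB(s_k,s_k)+2\sum_{k<l}v_kv_lB(s_k,s_l).
\]
The terms are uncorrelated, since the sources are independent and centered, and only $B(s_m,s_m)$ is correlated with $y_m$. Hence $\Cov(\varphi(s_v),y_m)=u_mb$ and
\[
\Sigma(u)=\sum_ku_k^2\Cov(B(s_k,s_k))+4\sum_{k<l}u_ku_l\Cov(B(s_k,s_l)).
\]
Thus $q_m=(b^\top\Sigma^{-1}b)^{1/2}$.

In both cases $q_m$ is homogeneous of degree $-1$. On the simplex, $\Sigma$ and every $\partial_k\Sigma$ have their eigenvalues in $[1/L_0,4L_0]$. The second partial derivatives of $\Sigma$ have norm at most $4L_0$, and the higher ones vanish. Assumption~\ref{asm:score} now follows from $\partial_k(b^\top\Sigma^{-1}b)=-b^\top\Sigma^{-1}(\partial_k\Sigma)\Sigma^{-1}b$ and further differentiation. The third partial derivatives in $u$ are bounded in the same way. These bounds pass to the variable $v$ because $\norm{\xi\circ\xi'}_1\le\norm\xi\norm{\xi'}$.
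\end{proof}

\section{Landscape Guarantees}

We assume throughout that Assumptions~\ref{asm:sources} and~\ref{asm:score} hold and that $\lambda\ge K$. We write $a\asymp b$ for $b/K\le a\le Kb$.

\subsection{Estimates for One Row}

Consider row $c$ at a unit vector $v$. Put $\Lambda_c=\lambda\chi_\beta'(Q_c(v))\in[\lambda,\bar\lambda]$ if $c\le M$, and $\Lambda_c=0$ otherwise. Define
\[
\kappa_c=1+\Lambda_cv_c^2,\qquad D_{ck}=2\partial_k\Phi(u)-2\Lambda_cv_c^2\,\partial_kq_c(u)\quad(k\ne c).
\]
The chain rule, Lemma~\ref{lem:contrast} and Assumption~\ref{asm:score} give
\begin{align}
\partial_k\phi_c(v)=D_{ck}v_k,\qquad D_{ck}\asymp\kappa_c,\qquad\norm{\nabla\phi_c(v)}\le K(1+\Lambda_c|v_c|).\label{eq:grad}
\end{align}
Dots denote derivatives at $t=0$ along a line $v+t\xi$. If $a$ is a coordinate, $n$ is the squared norm and $x=a^2/n$, then
\begin{align}
\dot x=2a\dot a-x\dot n,\qquad\ddot x=2(\dot a-a\dot n)^2-2x\norm\xi^2.\label{eq:share}
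\end{align}

\begin{lemma}\label{lem:row}
Let $k\ne c$ and $\xi\in\R^C$, and put $\mathcal N=v_k^2\xi_k^2+\sum_{l\ne k}\xi_l^2$. Then
\begin{align}
\nabla^2\phi_c(v)[\xi,\xi]\le D_{ck}\norm\xi^2+K\kappa_c\,\mathcal N-\Lambda_c\xi_c^2/L.\label{eq:hess}
\end{align}
In particular, $\nabla^2\phi_c(v)\preceq K\kappa_cI$. If $\beta=0$ and the scores are isotropic and convex, then
\begin{align}
\nabla^2\phi_c(v)[\xi,\xi]\le D_{ck}\norm\xi^2+K\mathcal N.\label{eq:hessiso}
\end{align}
\end{lemma}
\begin{proof}
Let $P$ be either $\Phi$ or $q_c$, evaluated at the squared coordinates. Then
\[
\dot P=2\nabla P\cdot(v\circ\xi),\qquad\ddot P=2\sum_l\xi_l^2\,\partial_lP+4\nabla^2P[v\circ\xi,v\circ\xi].
\]
Since $\norm{v\circ\xi}_1^2\le2\mathcal N$, we obtain $\dot P^2\le K\mathcal N$ and $|\ddot P-2\norm\xi^2\partial_kP|\le K\mathcal N$. This handles $\phi_0$.

As $\chi_\beta$ is convex, the supervised term contributes at most $-\Lambda_c\ddot Q_c$. Moreover,
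\begin{align*}
\ddot Q_c=2\xi_c^2q_c+4v_c\xi_c\dot q_c+v_c^2\ddot q_c
&\ge\xi_c^2q_c+v_c^2(\ddot q_c-4\dot q_c^2/q_c)\\
&\ge\xi_c^2/L+2v_c^2\norm\xi^2\partial_kq_c-Kv_c^2\mathcal N.
\end{align*}
This proves~\eqref{eq:hess}. For an isotropic convex score, \eqref{eq:share} gives instead
\[
\ddot Q_c=f_c'\ddot x+f_c''\dot x^2\ge-2v_c^2f_c'\norm\xi^2=2v_c^2\norm\xi^2\partial_kq_c,
\]
which proves~\eqref{eq:hessiso}.
\end{proof}

Next, write a labeled row of $V$ as $v_m=\alpha e_m+r$ with $r\perp e_m$. Put $\rho=\norm r$ and $x=\alpha^2=1-\rho^2$, and suppose that $\rho>0$. Let $\pi=(r\circ r)/\rho^2$. Along the segment $u(y)=ye_m+(1-y)\pi$, $y\in[0,1]$, define
\[
f(y)=y\,q_m(u(y)),\qquad\psi(y)=\Phi(u(y))-\lambda\chi_\beta(f(y)).
\]
On the plane spanned by $e_m$ and $r$, a vector with $m$-th coordinate $a$ and squared norm $n$ satisfies
\begin{align}
\phi_m=\tfrac12\log n+\psi(a^2/n).\label{eq:plane}
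\end{align}
Euler's identity for $q_m$ gives $f'=-\sum_k\pi_k\partial_kq_m\in[1/L,L]$. Also $|f''|\le K$. Define
\[
\mu=-2\psi'(x),\qquad\omega=1+\mu x.
\]
The first two derivatives of $y\mapsto\Phi(u(y))$ are bounded by $K$, and $\Lambda_m\ge\lambda\ge K$. Therefore
\begin{align}
\mu\asymp\Lambda_m,\qquad\omega\asymp\kappa_m,\qquad-\psi''(x)\ge\Lambda_m\big(\beta f'(x)^2+f''(x)\big)-K.\label{eq:slope}
\end{align}
Differentiating~\eqref{eq:plane} gives
\begin{align}
\partial_m\phi_m(v_m)=\alpha(\omega-\mu)=\alpha(1-\mu\rho^2),\qquad r\cdot\nabla\phi_m(v_m)=\omega\rho^2.\label{eq:pivotgrad}
\end{align}

\subsection{Consequences of Stationarity}

Let $N=V^{-\top}$. Stationarity means that row $j$ of $N$ equals $\nabla\phi_j(v_j)$ for every $j$. Since $Nv_c=e_c$, this implies
\begin{align}
\nabla\phi_j(v_j)\cdot v_c=0\qquad(j\ne c).\label{eq:orth}
\end{align}
Fix a labeled $m$, and let $\gamma_j=V_{jm}$ for $j\ne m$. Every row and every column of the entrywise product $V\circ N$ sums to one. With~\eqref{eq:grad}, we obtain the balance relation
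\begin{align}
\sum_{j\ne m}D_{jm}\gamma_j^2=1-\alpha N_{mm}=\sum_{k\ne m}D_{mk}V_{mk}^2.\label{eq:balance}
\end{align}
If $\rho>0$, the common value is $\omega\rho^2$, by~\eqref{eq:pivotgrad}. If $\rho=0$, the relation forces $\gamma=0$. A stationary point therefore recovers the labeled sources as soon as $\rho=0$ in every labeled row. We will also use
\begin{align}
\nabla^2\F(V)[\Delta,\Delta]=\tr[(V^{-1}\Delta)^2]+\sum_c\nabla^2\phi_c(v_c)[\Delta_{c\cdot},\Delta_{c\cdot}].\label{eq:fullhess}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Fix a labeled row $m$ with $\rho>0$, and write $\Lambda=\Lambda_m$. Take $\Delta=e_me_m^\top$ in~\eqref{eq:fullhess} and apply~\eqref{eq:hess}. For some constant $K_1$,
\begin{align}
N_{mm}^2\ge\Lambda/L-K_1(1+\Lambda x).\label{eq:oneentry}
\end{align}

(i) The least eigenvalue of $VV^\top$ is $\norm N^{-2}$, where $\norm\cdot$ is the operator norm. We may assume $\lambda\ge4LK_1$. If $x\le1/(4LK_1)$, then~\eqref{eq:oneentry} gives $\norm N^2\ge\lambda/(2L)$.

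Suppose instead that $x>1/(4LK_1)$. The identity $Nv_m=e_m$ gives $\alpha N_{jm}=-(Nr)_j$ for $j\ne m$. By~\eqref{eq:balance},
\[
\omega\rho^2=\sum_{j\ne m}\frac{N_{jm}^2}{D_{jm}}\le\frac Kx\norm N^2\rho^2.
\]
Hence $\norm N^2\ge x\omega/K\ge\lambda/K$.

(ii) Let $\Omega=\diag(\kappa_1,\dots,\kappa_C)$ and $U=\Omega^{1/2}V$. Take $\Delta=\Omega^{-1/2}Y$ in~\eqref{eq:fullhess}. Lemma~\ref{lem:row} gives
\[
\tr[(U^{-1}Y)^2]+K\norm Y_\Fro^2\ge0\qquad\text{for all }Y.
\]
Let $U=\sum_i\sigma_ia_ib_i^\top$ be a singular value decomposition with $\sigma_1\le\sigma_2\le\cdots$. For $Y=a_1b_2^\top-a_2b_1^\top$, the trace equals $-2/(\sigma_1\sigma_2)$. Thus $\sigma_2^{-2}\le(\sigma_1\sigma_2)^{-1}\le K$.

Set $\eta=b_1$, which does not depend on $m$. Since $U^{-\top}=\Omega^{-1/2}N$, we have $\norm{\Omega^{-1/2}N(I-\eta\eta^\top)}\le K$. The $(m,m)$ entry gives
\begin{align}
|N_{mm}|\le\norm{N_{m\cdot}}\,|\eta_m|+K\sqrt{\kappa_m}.\label{eq:rankone}
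\end{align}
By~\eqref{eq:pivotgrad}, $N_{mm}^2\le K\Lambda^2x$. Together with~\eqref{eq:oneentry}, this gives $\Lambda x\ge1/K$. So $\alpha\ne0$ and $\kappa_m\le K\Lambda\alpha^2$. It follows that
\[
\norm{N_{m\cdot}}\le|N_{mm}|+K\kappa_m\rho\le|\alpha|(1+K\Lambda\rho).
\]
Dividing~\eqref{eq:rankone} by $|\alpha|$ now yields $\mu\rho^2\le2+K\Lambda\rho|\eta_m|+K\sqrt\Lambda$. Hence $\rho^2\le K\rho|\eta_m|+K\lambda^{-1/2}$, which implies the claim. Rows with $\rho=0$ satisfy it trivially.
\end{proof}

\subsection{A Direction of Negative Curvature}

Fix a labeled row $m$ with $\rho>0$. Move its index to the first position, and regard $r$ as a vector in $\R^{C-1}$ when it appears in a block. Write
\[
V=\begin{pmatrix}\alpha&r^\top\\\gamma&Z\end{pmatrix},\qquad
\Delta:=\begin{pmatrix}-\rho^2&h\,r^\top\\h\,\gamma&\gamma r^\top\end{pmatrix},\qquad
h:=\alpha\Big(1-\frac\mu{2\omega}\Big).
\]
For $j\ne m$, row $j$ of $\Delta$ is $\gamma_j\zeta$, where $\zeta=he_m+r$. Define
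\[
E_j:=\nabla^2\phi_j(v_j)[\zeta,\zeta]-D_{jm}\norm\zeta^2.
\]

\begin{lemma}\label{lem:pivot}
At a stationary point,
\begin{align}
\nabla^2\F(V)[\Delta,\Delta]=-\rho^4\Big[\frac{\mu(1+\omega)}{2\omega^2}-x\,\psi''(x)\Big(1+\frac1\omega\Big)^2\Big]+\sum_{j\ne m}\gamma_j^2E_j.\label{eq:pivot}
\end{align}
\end{lemma}
\begin{proof}
Put $S=\omega\rho^2(h^2+\rho^2)$. We compute three contributions.

\emph{The determinant.} For scalars $a,b,d$, the Schur complement formula gives the polynomial identity
\[
\det\begin{pmatrix}a&b\,r^\top\\b\,\gamma&Z+d\,\gamma r^\top\end{pmatrix}=a\det Z+(ad-b^2)\,r^\top\adj(Z)\,\gamma.
\]
We have $\det Z=N_{mm}\det V$. The case $(a,b,d)=(\alpha,1,0)$ then gives $-r^\top\adj(Z)\gamma=(1-\alpha N_{mm})\det V$. Taking $(a,b,d)=(\alpha-t\rho^2,\,1+th,\,t)$, we find
\begin{align}
\frac{\det(V+t\Delta)}{\det V}=1+t\big[(2h-\alpha)(1-\alpha N_{mm})-\rho^2N_{mm}\big]+t^2(h^2+\rho^2)(1-\alpha N_{mm}).\label{eq:det}
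\end{align}
Stationarity gives $N_{mm}=\alpha(\omega-\mu)$ and $1-\alpha N_{mm}=\omega\rho^2$. Since $2h-\alpha=\alpha(\omega-\mu)/\omega$, the linear term vanishes. The term $-\log|\det|$ therefore contributes $-2S$.

\emph{The rows $j\ne m$.} Since $\norm\zeta^2=h^2+\rho^2$, relation~\eqref{eq:balance} shows that they contribute $S+\sum_j\gamma_j^2E_j$.

\emph{Row $m$.} Its direction $\xi=-\rho^2e_m+hr$ lies in the plane of~\eqref{eq:plane}, and $\omega\norm\xi^2=S$. Direct substitution gives
\[
\dot n=-\frac{\alpha\mu\rho^2}\omega,\qquad\dot a-\alpha\dot n=-\frac{\rho^2}\omega,\qquad\dot x=-\alpha\rho^2\Big(1+\frac1\omega\Big).
\]
By~\eqref{eq:share}, the second derivative of~\eqref{eq:plane} is
\[
\norm\xi^2-\frac{\dot n^2}2-\frac\mu2\ddot x+\psi''(x)\dot x^2
=S-\rho^4\,\frac{\mu^2x+2\mu}{2\omega^2}+\rho^4x\,\psi''(x)\Big(1+\frac1\omega\Big)^2.
\]
The multiples of $S$ cancel in the total, and $\mu^2x+2\mu=\mu(1+\omega)$.
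\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be stationary, and choose the labeled row $m$ with the largest $\rho$. Suppose that $\rho>0$. We will prove that
\begin{align}
\nabla^2\F(V)[\Delta,\Delta]\le-\rho^4,\label{eq:neg}
\end{align}
which gives the first assertion.

\emph{Step 1: the column entries.} We claim that, for all $j\ne m$,
\begin{align}
|\alpha\gamma_j|\le K\rho\qquad\text{and}\qquad|h\gamma_j|\le K\rho.\label{eq:column}
\end{align}
The first bound is trivial if $\rho\ge1/2$. If $\rho<1/2$, the choice of $m$ gives $V_{jj}^2\ge3/4$ for every labeled $j$. By~\eqref{eq:grad}, we then have $\norm{\nabla\phi_j(v_j)}\le KD_{jm}$ for every $j\ne m$, labeled or not. Relation~\eqref{eq:orth} reads $D_{jm}\gamma_j\alpha=-\nabla\phi_j(v_j)\cdot r$, and the first bound follows.

For the second bound, use~\eqref{eq:orth} with the two indices exchanged:
\[
|\alpha(\omega-\mu)\gamma_j|=\Big|\sum_{k\ne m}D_{mk}V_{mk}V_{jk}\Big|\le K\omega\rho.
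\]
Thus $|(2h-\alpha)\gamma_j|\le K\rho$, which completes~\eqref{eq:column}. Consequently, when Lemma~\ref{lem:row} is applied to row $j$ with $k=m$ and $\xi=\zeta$, we have $\mathcal N=h^2\gamma_j^2+\rho^2\le K\rho^2$.

\emph{Step 2: condition (a).} By~\eqref{eq:hess}, $E_j\le KD_{jm}\rho^2$. So~\eqref{eq:balance} gives $\sum_j\gamma_j^2E_j\le K\omega\rho^4$. For $\beta\ge K$, estimate~\eqref{eq:slope} gives $-\psi''(x)\ge\beta\mu/K$. By Lemma~\ref{lem:pivot}, there is a constant $K_2$, independent of $\beta$ and $\lambda$, such that
\[
\rho^{-4}\,\nabla^2\F(V)[\Delta,\Delta]\le-\frac\mu{2(1+\mu x)}-\frac{\beta\mu x}{K_2}+K_2(1+\mu x).
\]
If $\mu x\le1$, the right side is at most $-\mu/4+2K_2$. If $\mu x\ge1$, it is at most $-(\beta/K_2-2K_2)\mu x$. Both are at most $-1$ once $\lambda$ and $\beta$ exceed a constant. This proves~\eqref{eq:neg}.

\emph{Step 3: condition (b).} By~\eqref{eq:hessiso}, $E_j\le K\rho^2$. For a labeled $j\ne m$, the choice of $m$ gives $\kappa_j\ge\kappa_m$, so $D_{jm}\ge\omega/K$. By~\eqref{eq:balance}, these rows contribute at most $K\rho^2$ in total to $\norm\gamma^2$. Each unlabeled row contributes $\gamma_j^2=\alpha^2\gamma_j^2+\rho^2\gamma_j^2\le K\rho^2$, by~\eqref{eq:column}. Therefore
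\[
\sum_j\gamma_j^2E_j\le K(1+C-M)\rho^4.
\]
Here $f=f_m$, so~\eqref{eq:slope} gives $-\psi''(x)\ge\mu/K$. The bracket in~\eqref{eq:pivot} is then at least
\[
\frac\mu{2\omega}+\frac{\omega-1}K\ge\frac{\sqrt\lambda}K-1,
\]
by the inequality of arithmetic and geometric means. Hence~\eqref{eq:neg} holds for $\lambda\ge K(1+C-M)^2$.

\emph{Step 4: approximate stationarity.} Now suppose only that $\norm{\nabla\F(V)}_\Fro\le\varepsilon\le1$. Then $N$ is within $\varepsilon$, in Frobenius norm, of the matrix with rows $\nabla\phi_j(v_j)$. Stationarity was used above only for the value of $N_{mm}$, for~\eqref{eq:orth}, and for~\eqref{eq:balance}. These now hold with errors at most $\varepsilon$, $\varepsilon$ and $2\sqrt C\varepsilon$, respectively.

The quantities $\mu$, $\omega$, $|h|$, $D_{jm}$, $\norm\gamma$ and $\norm\Delta_\Fro$ are at most $\Theta$. Identity~\eqref{eq:det} is exact, so~\eqref{eq:pivot} holds with error at most $\Theta\varepsilon$. Steps 1--3 divide the stationarity relations only by $\omega\ge1$ or by $D_{jm}\ge1/K$. Thus~\eqref{eq:column} holds with $\rho+\varepsilon$ in place of $\rho$, and the bounds on $\sum_j\gamma_j^2E_j$ grow by at most $\Theta\varepsilon$. We conclude that
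\[
\nabla^2\F(V)[\Delta,\Delta]\le-\rho^4+\Theta\varepsilon.
\]
If also $\nabla^2\F(V)\succeq-\varepsilon I$, then $\rho^4\le\Theta\varepsilon$. Finally, the approximate form of~\eqref{eq:balance} bounds the off-diagonal squared norm of every labeled column by $\Theta(\rho^2+\varepsilon)$. This proves~\eqref{eq:robust}.
\end{proof}

\subsection{Iteration Bound}

\begin{proof}[Proof of Corollary~\ref{cor:algo}]
For $V$ with unit rows, let $\F_V(E)=\F((I+E)V)$. If $\norm E_\Fro\le1/(2\sqrt C)$, the rows of $(I+E)V$ have norms in $[1/2,3/2]$. The determinant enters $\F_V$ only through $-\log\det(I+E)$ and a constant. On this ball, the first three derivatives of $\F_V$ are therefore bounded by some $\Theta_0\ge2\sqrt C$ of the form $\Theta$, uniformly in $V$.

Take $\delta\le1/4$ and $\tau=\delta/\Theta_0$. Suppose that function values are known to a small accuracy $\iota$. Finite differences with spacing $\iota^{1/3}$ give the gradient and the Hessian to accuracy $\Theta\iota^{1/3}$. Choose $\iota$ so that this is at most $\tau\delta/10$. By Taylor's theorem, a gradient step lowers $\F$ by at least
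\[
\tfrac9{10}\tau\delta-\tfrac12\Theta_0\tau^2\ge\tfrac14\tau\delta,
\]
and a curvature step lowers it by at least
\[
\tfrac9{20}\tau^2\delta-\tfrac1{10}\tau^2\delta-\tfrac16\Theta_0\tau^3\ge\tfrac16\tau^2\delta.
\]
The initial $V$ is orthogonal. On matrices with unit rows, $-\log|\det V|\ge0$ by Hadamard's inequality, and each $\phi_c$ varies by at most $\Theta$. The total decrease is thus at most $\Theta$, and the algorithm stops within $\Theta/\delta^3$ iterations.

At termination, $\norm{\nabla\F_V(0)}_\Fro\le2\delta$ and $\nabla^2\F_V(0)\succeq-2\delta I$. Let $J$ have rows $\nabla\phi_c(v_c)$, so that $\nabla\F_V(0)=JV^\top-I$. Then $V^{-\top}=(JV^\top)^{-1}J$ has norm at most $2\norm J\le\Theta$. The substitution $E=\Delta V^{-1}$ gives $\norm{\nabla\F(V)}_\Fro\le\Theta\delta$ and $\nabla^2\F(V)\succeq-\Theta\delta I$. By~\eqref{eq:robust}, it suffices to take $\delta=\varepsilon^2/\Theta$.
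\end{proof}

\section{Existence of Spurious Minima}

\begin{proof}[Proof of Theorem~\ref{thm:traps}]
Fix $\eta$, and let $\mathcal S(V)=\sum_mf_m(V_{mm}^2)$ be the total score. Let $\mathcal O$ be the compact set of matrices with unit rows such that $\norm{V-V_\eta}_\Fro\le\delta$ and $\det V\le0$. We may assume that $\delta$ is small. We first show that $V_\eta$ is the unique maximizer of $\mathcal S$ on $\mathcal O$.

The matrix $V_\eta$ is a positive diagonal matrix times $I-\eta\eta^\top$, so it is similar to a positive semidefinite matrix of rank $C-1$. Zero is a simple eigenvalue, with eigenvector $\eta$, and the other eigenvalues are positive. Each $V\in\mathcal O$ therefore has a real eigenvalue $-\tau$ near zero, with a unit eigenvector $\eta'$ near $\eta$. The product of its other eigenvalues is positive, so $\det V\le0$ forces $\tau\ge0$.

The vector $v_m+\tau e_m$ is orthogonal to $\eta'$. Since $0<V_{mm}<1$, adding $\tau e_m$ reduces the angle between $v_m$ and $e_m$, strictly so if $\tau>0$. Hence
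\[
V_{mm}^2\le\frac{(V_{mm}+\tau)^2}{\norm{v_m+\tau e_m}^2}\le1-(\eta_m')^2.
\]
It follows that $\mathcal S(V)\le\sum_mf_m(1-(\eta_m')^2)\le\mathcal S(V_\eta)$. Equality requires $\eta'=\eta$ and $\tau=0$, and it requires each $v_m$ to be the normalized projection of $e_m$ onto $\eta^\perp$. That is, it requires $V=V_\eta$.

By compactness, there is $d>0$ such that $\mathcal S(V)\le\mathcal S(V_\eta)-2d$ for all $V\in\mathcal O$ with $\norm{V-V_\eta}_\Fro=\delta$. Hadamard's inequality and the continuity of $\phi_0$ give, for these $V$,
\[
\F(V)\ge-O(1)-\lambda(\mathcal S(V_\eta)-2d),
\]
where $O(1)$ does not depend on $\lambda$. On the other hand, normalize the rows of $V_\eta-\tau I$ for a small fixed $\tau>0$. This gives $V_1\in\mathcal O$ with $\det V_1<0$ and
\[
\F(V_1)\le O(1)-\lambda(\mathcal S(V_\eta)-d).
\]
Extended by $+\infty$ to singular matrices, $\F$ is lower semicontinuous and attains its minimum on $\mathcal O$. For large $\lambda$, a minimizer must satisfy $\det V<0$ and $\norm{V-V_\eta}_\Fro<\delta$. It is a local minimizer among matrices with unit rows, and hence of $\F$ by scale invariance.

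The $2^{C-1}$ choices of $\pm\eta$ give matrices $V_\eta$ with different kernels and no zero entries. For small $\delta$, the corresponding minimizers are distinct up to row scalings and have no zero entries.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Up to row scalings, a matrix near $\Pi$ has the form $\Pi(I+E)$, where $E$ is small and has zero diagonal. Let $X$ be a Laplace variable of unit variance, and let $a$ be its optimal scale. By the proof of Lemma~\ref{lem:contrast}, for $k\ne c$,
\[
2\partial_k\Phi(e_c)=D:=a^2\,\E g''(aX).
\]
We claim that $D>1$. Write $X=\sqrt\nu\,\xi$, where $\nu$ is exponential with mean one and $\xi$ is an independent standard Gaussian. Gaussian integration by parts gives
\[
1=\E[aXg'(aX)]=a^2\,\E[\nu\,g''(a\sqrt\nu\,\xi)].
\]
The function $\nu\mapsto\E_\xi\,g''(a\sqrt\nu\,\xi)$ is strictly decreasing, because $g''=\cosh^{-2}$. It is therefore negatively correlated with $\nu$, and so $1<D$.

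Passing from $\Pi$ to $\Pi(I+E)$ changes the unsupervised part of $\F$ by
\[
\tfrac12\tr(E^2)+\tfrac D2\norm E_\Fro^2+O(\norm E_\Fro^3)\ge\tfrac{D-1}2\norm E_\Fro^2+O(\norm E_\Fro^3).
\]
The scores vanish at $\Pi$, and the labeled diagonal entries of $\Pi(I+E)$ are distinct entries of $E$. In case (i), supervision lowers $\F$ by at most $\lambda L\norm E_\Fro^2+O(\norm E_\Fro^4)$, so we may take $c_0=(D-1)/2$. In case (ii), it lowers $\F$ by only $O(\norm E_\Fro^4)$, for every fixed $\lambda$ and $\beta$. In both cases $\Pi$ is a strict local minimizer.
\end{proof}

\end{document}
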